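# Knowledge gradient versus entropy search for robust solutions: limit laws and a provable separation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article compares the robust knowledge gradient (rKG) with noisy-input entropy search (NES) for large budgets $N$. Both acquisition functions are analysed in their exact form. The analysis assumes a correctly specified squared-exponential or Matérn prior (smoothness $\nu\ge5/2$), Gaussian output noise, unrestricted evaluation points and an interior robust optimum. With normal disturbances, both methods have opportunity cost of order $1/N$, with explicit limit laws. The mean of the NES law is strictly larger, by a factor of at most $\pi/2$, attained in one dimension. With uniform disturbances and a Matérn prior in $D$ dimensions, rKG retains the order $1/N$, whereas NES has exact order $N^{-1+1/(2\nu+D)}$ in probability. In both cases, NES distributes its evaluations according to the disturbance density and rKG according to the size of its gradient. For every disturbance density of bounded variation, no procedure improves on the constant of rKG in truncated expectation.

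**KEYWORDS** Bayesian optimization; robustness; knowledge gradient; entropy search; optimal design

## 1. Introduction

A solution is called robust here if it performs well on average when its decision variables are disturbed, for example by manufacturing tolerances. If the disturbances can be controlled during optimization, the main question is where to evaluate the undisturbed function.

Le and Branke (2022) proposed the robust Knowledge Gradient (rKG) for this purpose and showed consistency. In most of their experiments it did better than an approximation of Noisy-input Entropy Search (NES), Uniform Allocation (UA) and Direct Robustness Approximation (DRA). Consistency cannot explain such a ranking. It also leaves open whether some further acquisition function, or planning ahead, could do better still.

This article answers both questions asymptotically, for exact acquisition functions, a correct prior and an interior optimum. It makes the following contributions:

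- The limiting distribution of the evaluations of NES is identified, for normal disturbances and, with a Matérn prior, for uniform disturbances.
- For uniform disturbances and a Matérn prior, rKG is proved to beat NES, UA and DRA by a power of the budget. The exponent for NES is exact.
- For normal disturbances, the limit laws of rKG and NES are derived. NES is strictly worse, by a factor of $\pi/2$ in one dimension.
- For every disturbance density of bounded variation, rKG is shown to attain the best possible constant in truncated expectation. The constant depends on the density through its total variation, and does not involve the kernel.

The reason for the separation is that the two methods end up estimating different things. NES estimates the *value* of the robustness function at its maximum, which is an integral against the disturbance density. The opportunity cost depends on the *gradient* there, which is an integral against the gradient of the density. For a uniform disturbance, the first integral is over the tolerance box and the second over its boundary.

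Section 2 reviews earlier work, Section 3 defines the problem and Section 4 describes the methods. The results are stated in Section 5, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature review

The rKG was introduced by Le and Branke (2020), following Pearce and Branke (2017) and Toscano-Palmerin and Frazier (2018). Fröhlich *et al.* (2020) obtained NES by adapting the max-value entropy search of Wang and Jegelka (2017). Iwazaki, Inatsu, and Takeuchi (2020) give regret bounds for related confidence-bound methods. None of these articles gives a limit law or separates two acquisition functions.

Bect, Bachoc, and Ginsbourger (2019) prove consistency of the standard knowledge gradient by a supermartingale argument, and the first step of Appendix B follows their idea. For finitely many independent alternatives, Ryzhov (2016) derives limiting allocations of improvement-based methods. Takeno (2026) bounds the regret of a regularized variance-reduction rule, and lists guarantees for the knowledge gradient and entropy search with general Gaussian process models as open problems. Without disturbances, minimax rates under finite smoothness are slower than $1/N$ (Polyak and Tsybakov 1990).

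Optimal design supplies the closest technical precedents. That a linear functional is best estimated by sampling in proportion to a representing measure of least total variation goes back to Elfving (1952). Greedy construction of designs goes back to Wynn (1970). Mussmann (2026) obtains an approximation ratio for greedy Bayesian linear regression by tracking the reciprocal risk, a device also used below. In those works the target is linear and fixed in advance. Here the target is a maximum whose location is learned from the data. Bounding the total information gain by an entropy difference is familiar from Russo and Van Roy (2016), and the local estimate in Lemma C.4 is a sampling inequality of the kind studied by Narcowich, Ward, and Wendland (2005).

## 3. Problem definition

Let $X\subset\mathbb R^D$ be a compact box with non-empty interior. Given a disturbance density $p$, the robustness function and the opportunity cost are

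$$F(x)=\int f(x+\delta)p(\delta)\,d\delta,\qquad \mathrm{OC}(x)=F^*-F(x),\qquad F^*=\max_XF .$$

The function $f$ may be evaluated at any $u\in\mathbb R^D$, with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. A *procedure* chooses $u_1,\dots,u_N$ sequentially, possibly at random and with knowledge of $N$, and then recommends a point of $X$. The opportunity cost of that point is $\mathrm{OC}_N$. The empirical distribution of $u_1,\dots,u_n$ is $\xi_n$.

The density is assumed to have bounded variation, so that $\gamma=-\nabla p$ is a finite vector measure. Let $P_x$ and $\gamma_x$ be the translates by $x$ of the disturbance law and of $\gamma$. Then

$$F(x)=\int f\,dP_x,\qquad \nabla F(x)=\int f\,d\gamma_x .$$

The two main cases are the *normal* disturbance $\mathcal N(0,\Theta^2)$, with $\Theta$ positive definite, and the *uniform* disturbance on $K=\prod_j[-\Delta_j,\Delta_j]$.

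## 4. Methodology

### 4.1. Gaussian process

The function $f$ is drawn from a known centred stationary Gaussian process with kernel $k(u)=\int e^{i\omega\cdot u}\rho(\omega)\,d\omega$. The kernel is either

- squared-exponential, with $\rho\propto\exp(-l^2|\omega|^2/2)$; or
- Matérn, with $\rho\propto(l^{-2}+|\omega|^2)^{-r}$, where $r=\nu+D/2$ and $\nu\ge5/2$.

A subscript $n$ on $\mathbb P$, $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on the first $n$ evaluations. Write

$$M_n(x)=\mathbb E_nF(x),\qquad s_n^2(u)=\mathrm{Var}_nf(u),\qquad G_n(x)=\mathrm{Cov}_n(\nabla F(x)),$$

and let $\hat x_n$ maximize $M_n$ over $X$.

### 4.2. Acquisition functions

The acquisition functions of rKG and NES are

$$\mathrm{rKG}_n(u)=\mathbb E_n\big[\max_XM_{n+1}\,\big|\,u_{n+1}=u\big]-\max_XM_n,\qquad \mathrm{NES}_n(u)=I_n(y_u;F^*),$$

where $I_n(y_u;F^*)$ is the posterior mutual information between a new noisy evaluation at $u$ and $F^*$. After $n_0\ge2$ initial points chosen independently of $f$, each method makes any measurable choice of $u_{n+1}$ that attains at least $1-1/n$ times the supremum of its acquisition function. Both recommend $\hat x_N$.

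### 4.3. Benchmark methods

UA evaluates a random Latin hypercube sample from a fixed box. DRA repeatedly selects some $x\in X$ and evaluates a batch of disturbed copies of it. Given $f$ and the past, each copy has law $P_x$. The rules by which DRA selects $x$, and by which either method recommends, may be arbitrary.

### 4.4. Asymptotic opportunity cost

Almost surely $F$ has a unique maximizer $x^*$. The event $\Omega$ that $x^*$ is interior has positive probability, and on it $H=-\nabla^2F(x^*)$ is positive definite (Lemma A.1). **All limits, including the symbol $O_P$, are understood on $\Omega$.** Put

$$A=H^{-1/2},\qquad T=|A\gamma|(\mathbb R^D),\qquad \xi^*=|A\gamma_{x^*}|/T,$$

where $|\cdot|$ denotes the Euclidean total variation measure. For smooth $p$, $T=\int|H^{-1/2}\nabla p|$.

Let $\mathcal G$ be the sigma-algebra generated by $\nabla F$ on $X$. For a $\mathcal G$-measurable matrix $\Gamma$, a method has *limit law $\mathcal L(\Gamma)$* if

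$$\mathbb E[\varphi(N\,\mathrm{OC}_N);\mathcal E]\to\mathbb E\big[\varphi(\tfrac12|A\Gamma^{1/2}Z|^2);\mathcal E\big]$$

for all bounded continuous $\varphi$ and all $\mathcal E\in\mathcal G$ with $\mathcal E\subset\Omega$. Here $Z$ is an independent standard normal vector. Given $\mathcal G$, this law has mean $\frac12\mathrm{tr}(A\Gamma A)$.

## 5. Results

### 5.1. The best possible constant

**Theorem 5.1:** *For every sequence of procedures and every $\mathcal E\in\mathcal G$ with $\mathcal E\subset\Omega$,*

$$\lim_{L\to\infty}\liminf_{N\to\infty}\mathbb E[\min(N\,\mathrm{OC}_N,L);\mathcal E]\ \ge\ \mathbb E[\tfrac12\sigma^2T^2;\mathcal E]. \tag{1}$$

**Theorem 5.2:** *Under rKG, $\xi_N\to\xi^*$ weakly in probability. The limit law is $\mathcal L(\Gamma^*)$, where*

$$\Gamma^*=\sigma^2\int\psi\psi^{\mathrm T}d\xi^*,\qquad \psi=d\gamma_{x^*}/d\xi^* .$$

*This law has mean $\frac12\sigma^2T^2$, so rKG attains equality in (1) for every $\mathcal E$.*

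The proofs are in Appendices A and B.

### 5.2. Results with normally distributed disturbance

**Theorem 5.3:** *Let the disturbance be normal, with either kernel. Under NES, $\xi_N\to P_{x^*}$ weakly in probability, and the limit law is $\mathcal L(\sigma^2\Theta^{-2})$.*

Thus the constant of NES involves the Fisher information $\Theta^{-2}$ of the disturbance, where that of rKG involves its squared total variation. The ratio of the two means is

$$\frac{\mathbb E|Y|^2}{(\mathbb E|Y|)^2}\in(1,\pi/2],\qquad Y\sim\mathcal N(0,A\Theta^{-2}A).$$

The upper bound follows from $(\sum_j\lambda_jZ_j^2)^{1/2}\ge\sum_j\lambda_j|Z_j|$ for weights $\lambda_j\ge0$ summing to one. In one dimension the means are $\sigma^2/(2H\Theta^2)$ for NES and $\sigma^2/(\pi H\Theta^2)$ for rKG.

### 5.3. Results with uniform disturbance

For the uniform disturbance,

$$T=\sum_{j=1}^D\sqrt{(H^{-1})_{jj}}\big/\Delta_j .$$

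The measure $\xi^*$ is uniform on each face of $x^*+K$. The two faces orthogonal to axis $j$ share equally a mass proportional to the $j$th term. In one dimension, rKG therefore spends half its budget near each of $x^*\pm\Delta$.

**Theorem 5.4:** *Let the disturbance be uniform and the kernel Matérn, and put $a_N=N^{-1+1/(2\nu+D)}$.*

*(a) Under NES, $\xi_N\to P_{x^*}$ weakly in probability and $\mathrm{OC}_N=O_P(a_N)$.*

*(b) Under each of NES, UA and DRA,*

$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\mathbb P(\Omega,\ \mathrm{OC}_N\le\epsilon a_N)=0 .$$

For example, with the Matérn-5/2 kernel in one dimension, NES has order $N^{-5/6}$ and rKG has order $N^{-1}$.

Theorems 5.3 and 5.4 rest on the reciprocal entropy power of $F^*$. No procedure can make it much larger than $n/\sigma^2$, and most NES steps raise it by almost $1/\sigma^2$ in expectation. NES is therefore forced to be almost perfectly efficient for estimating $F(\hat x_n)$. This determines where it samples, and hence how much it learns about the gradient. Details are in Appendices C and D.

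## 6. Conclusion

In the setting of Sections 3 and 4, the advantage of rKG over entropy search is structural. It is a constant factor for normal disturbances, and a power of the budget for uniform disturbances with a Matérn prior. Planning ahead cannot improve the constant of rKG.

The optimality of rKG concerns limit laws and truncated expectations. No upper bound on its untruncated expectation is claimed, since rare failures could dominate it. The analysis does not cover the expectation-propagation approximation of NES, estimated hyperparameters, boundary optima, or NES with uniform disturbances and the squared-exponential kernel. These are natural subjects for future work.

## Appendix A. Preliminaries and the lower bound

Positive constants $c,C$ may change from line to line. In pathwise arguments they may depend on the realization.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It is dense in $C_0(\mathbb R^D)$, and its unit ball is uniformly bounded and uniformly Lipschitz. For the Matérn kernel it is the Sobolev space $H^r$. Also under adaptive sampling, the posterior is Gaussian, with Cameron–Martin norm

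$$\|w\|_n^2=\|w\|_{\mathcal H}^2+\sigma^{-2}\sum_{i\le n}w(u_i)^2 .$$

For a finite measure $m$, let $\|m\|_*^2=\int|\hat m|^2\rho$ be the squared dual norm, and let $[u]$ be the unit mass at $u$. The usual regression formulae give

$$\mathrm{Var}_n\!\int f\,dm=\max_{w\ne0}\frac{(\int w\,dm)^2}{\|w\|_n^2}=\min_{q\in\mathbb R^n}\Big\{\Big\|m-\sum_iq_i[u_i]\Big\|_*^2+\sigma^2|q|^2\Big\}. \tag{A1}$$

Since $|\hat p(\omega)|\le C/|\omega|$ and $\int|\omega|^4\rho<\infty$, $F$ is three times continuously differentiable in mean square, and its paths lie in $C^{2,1/2}(X)$. The martingale $M_n$ converges almost surely in $C^2(X)$. By Anderson's inequality and Fernique's theorem (Bogachev 1998), $R_n=F-M_n$ satisfies

$$\mathbb P_n(\|R_n\|_{C^{2,1/2}(X)}>t)\le Ce^{-t^2/C} \tag{A2}$$

uniformly in $n$ and in the data.

**Lemma A.1:** *Almost surely $x^*$ is unique, and $H$ is positive definite on $\Omega$. Moreover $\mathbb P(\Omega)>0$.*

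*Proof.* If a measure $m$ on $X$ has $\int F\,dm=0$ almost surely, then $\hat m\hat p=0$. The entire function $\hat m$ then vanishes near zero, so $m=0$. Hence $F$ has full support in $C(X)$, and $\mathbb P(\Omega)>0$. Also $\mathrm{Var}(F(x)-F(x'))>0$ for $x\ne x'$, which implies uniqueness of the maximizer of a continuous Gaussian process (Kim and Pollard 1990, Lemma 2.6).

The covariance of $\nabla F(x)$ is non-singular. Near any point one can therefore write $F=F_0+\sum_{j\le D}t_jW_j$, where $t$ is a non-degenerate Gaussian vector independent of $F_0$ and the matrix $[\nabla W]$ is invertible. A degenerate critical point of $F$ makes $t$ a critical value of the $C^1$ map $-[\nabla W]^{-1}\nabla F_0$. By Sard's theorem this has probability zero. ∎

**Lemma A.2:** *Fix $A$, arbitrary designs of size $n$, and points $x_n\in X$.*

*(a) Suppose that, along a subsequence, $x_n\to x$, $\xi_n\to\xi$ vaguely and $nG_n(x_n)\to\Gamma$. Then $\gamma_x=\psi\xi$ for some $\psi\in L^2(\xi)$, and $\Gamma\succeq\sigma^2\int\psi\psi^{\mathrm T}d\xi$.*

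*(b) One has $\liminf n\,\mathrm{tr}(AG_n(x_n)A)\ge\sigma^2T^2$. Along any subsequence on which $x_n=x^*$ and this quantity tends to $\sigma^2T^2$, one has $\xi_n\to\xi^*$ weakly and $nG_n(x^*)\to\Gamma^*$.*

*Proof.* Passing to the limit in (A1) gives

$$\Big(\int w\,d(e\cdot\gamma_x)\Big)^2\le\sigma^{-2}\,e^{\mathrm T}\Gamma e\int w^2d\xi$$

for $e\in\mathbb R^D$ and $w\in\mathcal H$, hence for $w\in C_0$. The Riesz representation theorem gives (a). For any such limit,

$$\mathrm{tr}(A\Gamma A)\ge\sigma^2\int|A\psi|^2d\xi\ge\sigma^2T^2/\xi(\mathbb R^D)\ge\sigma^2T^2 .$$

Equality forces $\xi(\mathbb R^D)=1$, $|A\psi|=T$ and equality in (a). Compactness now gives (b). ∎

Say that a method recommending $\hat x_n$ *learns* if, almost surely, $\mathrm{Var}_n(F(x)-F(x'))\to0$ for all $x,x'\in X$. Define

- $\tau_n$, the largest posterior standard deviation of a derivative of $F$ of order one, two or three on $X$;
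- $v_n=\mathrm{tr}\,G_n(\hat x_n)$;
- $Z_n=G_n(\hat x_n)^{-1/2}\nabla R_n(\hat x_n)$, which is standard normal and independent of the first $n$ evaluations.

**Lemma A.3:** *If a method learns, then almost surely on $\Omega$, $\tau_n\to0$ and $\hat x_n\to x^*$. For some $\kappa>0$ and all large $n$,*

$$g_n(x):=M_n(\hat x_n)-M_n(x)\ge\kappa|x-\hat x_n|^2\quad(x\in X),\qquad |\hat x_n-x^*|\le C\sqrt{v_n}\,|Z_n|. \tag{A3}$$

*Furthermore $\mathrm{OC}_n=O_P(\mathrm{tr}\,G_n(x^*))$. If $nG_n(x^*)\to\Gamma$ in probability for a $\mathcal G$-measurable $\Gamma$, the limit law is $\mathcal L(\Gamma)$.*

*Proof.* Derivatives are mean-square limits of combinations of differences, and posterior variances are bounded by prior ones. Dini's theorem gives $\tau_n\to0$. The $C^2$ limit of $M_n$ differs from $F$ by a constant, so Lemma A.1 gives $\hat x_n\to x^*$ and the first inequality.

Eventually $\nabla M_n(\hat x_n)=0$, so $\nabla F(\hat x_n)=G_n(\hat x_n)^{1/2}Z_n$. Taylor expansion at $x^*$ gives the second inequality and

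$$\mathrm{OC}_n=(\tfrac12+o(1))|AG_n(\hat x_n)^{1/2}Z_n|^2 .$$

For unit $e$, the function $x\mapsto(e^{\mathrm T}G_n(x)e)^{1/2}$ is $C\tau_n$-Lipschitz. Hence

$$\|G_n(x^*)-G_n(\hat x_n)\|\le C(\tau_n|Z_n|+\tau_n^2|Z_n|^2)v_n. \tag{A4}$$

Finally, $\mathcal G$ is determined by the infinite sequence of evaluations. So $Z_n$ is asymptotically independent of every $\mathcal G$-measurable variable, and the remaining claims follow. ∎

**Proof of Theorem 5.1.** Let $x_N$ be the recommendation. Reveal $\lfloor\sqrt N\rfloor$ further evaluations, taken from a fixed sequence that visits each point of a countable dense set infinitely often. There are then functions $(\mathcal E_N,A_N)$ of the enlarged data converging in probability to $(\mathcal E,A)$, with $A$ set to the identity off $\Omega$.

By Taylor expansion, on $\Omega$,

$$\min(N\,\mathrm{OC}_N,L)\ge\min(\tfrac N2|A\nabla F(x_N)|^2,L)-o(1).$$

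Replacing $(\mathcal E,A)$ by $(\mathcal E_N,A_N)$ changes the expectation on the right by $o(1)$. Given the data, $\nabla F(x_N)$ is Gaussian, and by Anderson's inequality centring it can only decrease that expectation.

The centred quadratic form $Q$ has conditional mean $b_N\ge\frac12\sigma^2T^2-o_P(1)$ by Lemma A.2, and conditional second moment at most $3b_N^2$. Applying $\min(y,L)\ge y-y^2/L$ to multiples $tQ$ with $t\le1$ bounds its truncated mean below by

$$\Lambda_L(b_N),\qquad\text{where }\Lambda_L(b)=\max_{0\le b'\le b}(b'-3b'^2/L).$$

This function is bounded, continuous and non-decreasing, and $\Lambda_L(b)\uparrow b$ as $L\to\infty$. Fatou's lemma and monotone convergence give (1). ∎

## Appendix B. Proof of Theorem 5.2

Put $b_{n,u}(x)=\mathrm{Cov}_n(F(x),f(u))/\sqrt{\sigma^2+s_n^2(u)}$ and $b_n=b_{n,u_{n+1}}$. With $Z$ a standard normal scalar,

$$\mathrm{rKG}_n(u)=\mathbb E_Z\max_{x\in X}\{-g_n(x)+Z(b_{n,u}(x)-b_{n,u}(\hat x_n))\}. \tag{B1}$$

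*Step 1: rKG learns.* The expectations of $\mathrm{rKG}_n(u_{n+1})$ telescope to a finite sum, so $\sup_u\mathrm{rKG}_n(u)\to0$ almost surely. As $g_n$ is bounded, (B1) forces the oscillation of $b_{n,u}$ over $X$ to vanish, uniformly in $u$. Therefore

$$\mathrm{Var}_n(F(x)-F(x'))=\int\sqrt{\sigma^2+s_n^2(u)}\,(b_{n,u}(x)-b_{n,u}(x'))\,(P_x-P_{x'})(du)\to0 .$$

*Step 2: expansion of rKG.* Let $\beta\le\tau_n$ be the largest absolute first or second derivative of $b_{n,u}$ on $X$. If $|Z|\le\beta^{-1/2}$, then by (A3) the expression maximized in (B1) is negative unless $y=x-\hat x_n$ satisfies $|y|\le C\sqrt\beta$. In that range it equals

$$Z\nabla b_{n,u}(\hat x_n)\cdot y-(\tfrac12+o(1))y^{\mathrm T}Hy .$$

If $|Z|>\beta^{-1/2}$, the maximum lies between $0$ and $C\beta|Z|$. Hence, uniformly in $u$,

$$\mathrm{rKG}_n(u)=(\tfrac12+o(1))|A\nabla b_{n,u}(\hat x_n)|^2+\text{remainder},\qquad 0\le\text{remainder}\le Ce^{-1/(2\beta)}. \tag{B2}$$

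*Step 3: a useful evaluation always exists.* Since $\nabla F(x)=\int f\,d\gamma_x$,

$$\mathrm{tr}(AG_n(\hat x_n)A)=\int\sqrt{\sigma^2+s_n^2(u)}\;A\nabla b_{n,u}(\hat x_n)\cdot A\gamma_{\hat x_n}(du).$$

The functions $s_n$ are uniformly Lipschitz and decrease to a limit $s_\infty$. Thus

$$\mathrm{tr}(AG_n(\hat x_n)A)\le(T_\infty+o(1))\sup_u|A\nabla b_{n,u}(\hat x_n)|,\qquad T_\infty=\int\sqrt{\sigma^2+s_\infty^2}\,d|A\gamma_{x^*}|. \tag{B3}$$

*Step 4: progress at the true optimum.* Let $U_n=\mathrm{tr}(AG_n(x^*)A)$. Then $U_n\ge c/n$ by Lemma A.2, and $U_n-U_{n+1}=|A\nabla b_n(x^*)|^2$.

Variance reductions telescope, so

$$\zeta_n=n\big(\|b_n\|_{L^2(X)}^2+|\nabla^2b_n(x^*)|^2\big)$$

satisfies $\sum\zeta_n/n<\infty$. By Kronecker's lemma, $\zeta_n\to0$ along a set of integers of density one. Fix $L$ and consider those $n$ in this set for which $|Z_n|\le L$. Along them:

- By (A3) and (A4), $\mathrm{tr}(AG_n(\hat x_n)A)\sim U_n$ and $|\hat x_n-x^*|^2\le CU_n$.
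- Interpolating between the $L^2$ norm of $b_n$ and its bounded $C^3$ norm gives $\beta\le Cn^{-c}$ at $u=u_{n+1}$. The remainder in (B2) is therefore $o(U_n^2)$ at that point.
- Taylor expansion gives $|\nabla b_n(\hat x_n)-\nabla b_n(x^*)|\le C\sqrt{U_n\zeta_n/n}+C\tau_nU_n=o(U_n)$.

The choice of $u_{n+1}$, (B2) and (B3) now give $U_n-U_{n+1}\ge(1-o(1))U_n^2/T_\infty^2$. Hence

$$1/U_{n+1}-1/U_n\ge(1-o(1))/T_\infty^2 .$$

At all other steps $1/U_n$ does not decrease. The expected fraction of steps with $|Z_n|>L$ is at most $D/L^2$. Summing and letting $L\to\infty$ shows that $(NU_N-T_\infty^2)_+\to0$ in probability.

*Step 5: the constant.* Almost surely $NU_N$ is bounded along a subsequence. By Lemma A.2(a), $\gamma_{x^*}$ is then absolutely continuous with respect to a vague limit point $\xi$ of the designs. Every neighbourhood of a point in the support of $\xi$ receives infinitely many evaluations, so $s_\infty=0$ on that support. Thus $T_\infty=\sigma T$.

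Lemma A.2(b), applied along almost surely convergent subsequences, gives $\xi_N\to\xi^*$ and $NG_N(x^*)\to\Gamma^*$ in probability. Lemma A.3 completes the proof. ∎

## Appendix C. What the value reveals about the gradient

This appendix is deterministic. The disturbance is normal or uniform, and constants do not depend on the design.

For small $t_0>0$, let $w_n(u)=\exp(-t_0^2n^{-2/(D+2)}|u|^2)$. Its Fourier transform and the inequality $1-e^{-y}\le y$ give

$$\|w_n\|_{\mathcal H}^2\le Cn^{D/(D+2)},\qquad \min_{x\in X}\int w_n\,dP_x\ge\max\{\tfrac12,\,1-Cn^{-2/(D+2)}\}. \tag{C1}$$

Let $\bar P=\int P_x\,\Pi(dx)$ for a probability measure $\Pi$ on $X$, and let $V=\mathrm{Var}_n\int f\,d\bar P$. Let $q$ be the optimal weights in (A1), and put $\eta=\bar P-\sum q_i[u_i]$. Then

$$V=\|\eta\|_*^2+\sigma^2|q|^2,\qquad V\ge c/n,\qquad \|\eta\|_{\mathrm{TV}}\le1+\sqrt n\,|q|\le C\sqrt{nV},$$

the middle bound by (C1). For $0<\epsilon<1$, Hölder's inequality applied to $\int|\hat\eta(\omega)|^2\rho(\omega-\lambda)\,d\omega$ gives

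$$\|e^{i\lambda\cdot u}\eta\|_*^2\le CB(\lambda)\|\eta\|_*^{2-2\epsilon}(nV)^\epsilon,\qquad B(\lambda)=1+\Big(\int\Big(\frac{\rho(\omega-\lambda)}{\rho(\omega)}\Big)^{1/\epsilon}\rho(\omega)\,d\omega\Big)^\epsilon. \tag{C2}$$

For the squared-exponential kernel $B(\lambda)\le Ce^{C|\lambda|^2}$, and for the Matérn kernel $B(\lambda)\le C(1+|\lambda|)^{2r}$. In both cases $\int B^\theta\rho<\infty$ for some $\theta\in(0,1)$.

**Lemma C.1:** *For each $\epsilon\in(0,1)$ there are $c,C$ such that $\int s_n^2\,d\bar P\le C(n^\epsilon V)^c$.*

*Proof.* Let $\|w\|_n\le1$ and $\Xi(\lambda)=\int w(u)e^{i\lambda\cdot u}\bar P(du)$. Decomposing $\bar P$ and using (C2) gives

$$|\Xi(\lambda)|^2\le C\min\{1,B(\lambda)n^\epsilon V\}\le C(B(\lambda)n^\epsilon V)^\theta .$$

Write $w(u)=\int e^{i\lambda\cdot u}\tilde w(\lambda)\rho(\lambda)\,d\lambda$, where $\int|\tilde w|^2\rho\le1$. Then

$$\int w^2d\bar P=\int\tilde w\,\Xi\rho\le C(n^\epsilon V)^{\theta/2}=:\Lambda .$$

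If $s_n(u)>t$, some such $w$ exceeds $t$ at $u$, and hence exceeds $t/2$ within distance $ct$ of $u$. In a grid of diameter $ct$, every cell meeting $\{s_n>t\}$ therefore has $\bar P$-mass at most $4\Lambda/t^2$. For $t\le1$, the ball of radius $1/t$ meets at most $Ct^{-2D}$ cells, and its complement has mass at most $Ct^2$. Thus

$$\int s_n^2\,d\bar P\le C(t^2+\Lambda t^{-2D-2}).$$

Take $t=\min(1,\Lambda^{1/(2D+4)})$. ∎

From now on let $\bar P=P_a$ with $a\in X$. Put $v=\mathrm{tr}\,G_n(a)$, and let $v''$ be the sum of the posterior variances of the entries of $\nabla^2F(a)$. For $0<\alpha\le1/(D+2)$, call the design *$\alpha$-efficient at $a$* if $nV\le\sigma^2(1+n^{-\alpha})$.

**Lemma C.2:** *An $\alpha$-efficient design satisfies $\|\eta\|_*^2+\sum_i(q_i-1/n)^2\le Cn^{-1-\alpha}$. Consequently,*

$$\Big|\int w\,dP_a-\int w\,d\xi_n\Big|\le Cn^{-(1+\alpha)/2}\|w\|_n\qquad(w\in\mathcal H). \tag{C3}$$

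*Proof.* Put $z_i=w_n(u_i)\in[0,1]$. By (C1),

$$\sum q_iz_i=\int w_n\,dP_a-\int w_n\,d\eta\ge1-Cn^{-\alpha}.$$

Hence

$$\sum_i\Big(q_i-\frac{z_i}n\Big)^2+\sum_i\frac{1-z_i^2}{n^2}=|q|^2-\frac2n\sum_iq_iz_i+\frac1n\le|q|^2-\frac1n+Cn^{-1-\alpha}.$$

Multiply by $\sigma^2$, add $\|\eta\|_*^2$, and use efficiency together with $(1-z_i)^2\le1-z_i^2$. This proves the first claim. The second follows by the Cauchy–Schwarz inequality. ∎

**Lemma C.3:** *Let the disturbance be normal.*

*(a) For each $\epsilon>0$, $v\le Cn^{\epsilon}V$. Also $v''\le C\int s_n^2\,dP_a$.*

*(b) For $\alpha$-efficient designs, $nG_n(a)\preceq\sigma^2\Theta^{-2}+o(1)$ uniformly.*

*Proof.* The second derivatives of $p$ are polynomials times $p$, so the bound on $v''$ follows from the Cauchy–Schwarz inequality.

For unit $e$, one has $e\cdot\gamma_a=\psi P_a$ with $\psi(u)=e\cdot\Theta^{-2}(u-a)$. Take a real band-limited Schwartz function $\chi_0$ with $\chi_0(0)=1$. Put

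$$\chi=1-(1-\chi_0)^{\lceil1/\epsilon\rceil},\qquad t=n^{-\epsilon},\qquad \psi_t(u)=\psi(u)\chi(t(u-a)).$$

Then $\int|\psi-\psi_t|\,dP_a\le C/n$. The function $\psi_t$ is a superposition of exponentials $e^{i\lambda\cdot u}$ with bounded $\lambda$ and total weight at most $Cn^\epsilon$. Using the weights $q_i\psi_t(u_i)$ in (A1), together with (C2), gives

$$(e^{\mathrm T}G_n(a)e)^{1/2}\le\sigma\Big(\sum q_i^2\psi_t(u_i)^2\Big)^{1/2}+Cn^\epsilon\|\eta\|_*^{1-\epsilon}(nV)^{\epsilon/2}+C/n .$$

This implies $v\le Cn^{3\epsilon}V$, and hence (a).

For (b), take $\epsilon$ small in terms of $\alpha$ and $D$. By Lemma C.2, the last two terms are $o(n^{-1/2})$ and

$$n\sum q_i^2\psi_t(u_i)^2=\sum q_i\psi_t(u_i)^2+O(n^{2\epsilon-\alpha/2})=\int\psi_t^2\,dP_a-\int\psi_t^2\,d\eta+o(1).$$

Since $\psi_t^2$ is band-limited, $\|\psi_t^2\|_{\mathcal H}\le Ct^{-2-D/2}$, so the second integral tends to zero. The first tends to $e^{\mathrm T}\Theta^{-2}e$. ∎

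For the Matérn kernel, put $h=n^{-1/(2r)}$. Fix a smooth cutoff $0\le\chi_1\le1$ with bounded support $S$, equal to one on a neighbourhood of $X+K$. A *slab* of width $h$ is a set $\{u\in S:|u_1-y|\le h\}$. Multiplying a bump of width of order $h$ in $u_1$ by a fixed smooth cutoff gives a *slab function*. By scaling, it satisfies

$$\|w\|_{\mathcal H}^2\le Ch^{1-2r}=Cnh. \tag{C4}$$

**Lemma C.4:** *Let the disturbance be uniform and the kernel Matérn.*

*(a) One has $\sup_{a+K}s_n^2\le CV^{\nu/(\nu+D)}$, $\ v\le CV^{(2r-1)/(2r+1)}$ and $v''\le CV^c$.*

*(b) If the design is $1/(2r)$-efficient and $n$ is large, then $v\le C/(nh)$, and every slab of width $h$ contains at most $Cnh$ evaluations.*

*Proof.* Consider the dyadic sub-boxes $Q$ of $a+K$, with relative side length $\ell_Q$. Divide each into a fixed number of congruent cells. By Markov's inequality for polynomials, this number can be chosen so that a polynomial of degree at most $r$ is bounded on $Q$ by twice its largest absolute value on any set containing one point per cell.

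Call $Q$ *full* if each of its cells contains at least $\ell_Q^{-2\nu}$ evaluations. The Bramble–Hilbert lemma (Dupont and Scott 1980) approximates $w$ uniformly on $Q$ by such a polynomial, with error at most $C\ell_Q^\nu|w|_{r,Q}$. Here $|\cdot|_{r,Q}$ is the Sobolev seminorm. Selecting in each cell the evaluation point with smallest $|w|$ gives, for full $Q$,

$$\sup_Qw^2\le C\ell_Q^{2\nu}\Big(|w|_{r,Q}^2+\sum_{u_i\in Q}w(u_i)^2\Big). \tag{C5}$$

Over a partition, the bracketed terms sum to at most $C\|w\|_n^2$.

If $a+K$ is not full, a bump in an empty cell shows that $V\ge c$, and (a) is trivial. Otherwise, subdivide a box whenever all its children are full. This ends in a finite partition into full boxes. Each $Q$ in it has a child with a cell containing at most $C\ell_Q^{-2\nu}$ evaluations. Let $\varphi_Q$ be a rescaled standard bump in that cell.

For $\ell\ge0$, put

$$\Sigma(\ell)=\sum_{\ell_Q>\ell}\ell_Q^{2\nu+2D},\qquad w=\sum_{\ell_Q>\ell}\ell_Q^{2\nu+D}\varphi_Q .$$

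Then

$$\int w\,dP_a=c\Sigma(\ell),\qquad \|w\|_n^2\le C\Sigma(\ell),\qquad \sum_iw(u_i)\le C\ell^{-2r}\Sigma(\ell). \tag{C6}$$

The Sobolev bound used here is $\|\sum t_Q\varphi_Q\|_{H^r}^2\le C\sum t_Q^2\ell_Q^{D-2r}$. It holds for integer orders because the supports are disjoint, and for other orders by interpolation.

By (A1) and (C6), $\Sigma(0)\le CV$. With (C5), this gives the bound on $s_n$. One-sided differences of step $t$ inside the box bound the posterior standard deviation of $\nabla f$ on $a+K$ by $C(t+t^{-1}\sup_{a+K}s_n)$. This gives the bound on $v''$.

The measure $\gamma_a$ has bounded density on the boundary of $a+K$. The boxes touching that boundary satisfy $\sum'\ell_Q^{D-1}\le C$. By (A1), (C5) and the Cauchy–Schwarz inequality, for every $\ell>0$,

$$v\le C{\sum}'\ell_Q^{2\nu+2D-2}\le C(\ell^{2r-1}+\ell^{-2}\Sigma(\ell)). \tag{C7}$$

Taking $\ell=V^{1/(2r+1)}$ completes (a).

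For (b), take $\ell=C_1h$, with $C_1$ so large that (C6) gives $\int w\,d\xi_n\le\frac12\int w\,dP_a$. Then (C3) gives $\Sigma(\ell)\le Ch/n$, and (C7) gives $v\le C/(nh)$.

Finally, take a slab function $0\le w\le1$ equal to one on the given slab, and put $m=\sum_iw(u_i)$. By (C3) and (C4), $m\le Cnh+C\sqrt{nh(nh+m)}$. Hence $m\le Cnh$. ∎

## Appendix D. Proofs of Theorems 5.3 and 5.4

Consider NES, and write

$$I_n=\mathrm{NES}_n(u_{n+1}),\qquad V_n=\mathrm{Var}_nF(\hat x_n),\qquad \bar s_n^2=\int s_n^2\,dP_{\hat x_n}.$$

Let $J_n=2\pi e\exp(-2\mathsf h_n)$, where $\mathsf h_n$ is the posterior differential entropy of $F^*$. For a Gaussian variable, this would be the reciprocal of the variance.

A Gaussian distribution maximizes entropy for a given variance. Since $y_u$ is Gaussian, this gives

$$2\,\mathrm{NES}_n(u)\ge\frac{\mathrm{Var}_n(\mathbb E_n[f(u)\mid F^*])}{\sigma^2+s_n^2(u)} .$$

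By Minkowski's and Jensen's inequalities, every probability measure $\bar P$ satisfies

$$\mathrm{Var}_n\Big(\mathbb E_n\Big[\int f\,d\bar P\,\Big|\,F^*\Big]\Big)\le\frac{2I_n}{1-1/n}\Big(\sigma^2+\int s_n^2\,d\bar P\Big). \tag{D1}$$

**Lemma D.1:** *With $B_n=Cn^{D/(D+2)}$,*

$$c\le\sigma^2J_n\le n+B_n,\qquad \mathbb E_nJ_{n+1}\ge J_n(1+2I_n),\qquad \mathbb E\sum_{n_0\le n<N}I_n\le C\log N .$$

*Proof.* The lower bound holds because $\mathrm{Var}_nF^*\le C$, by (A2).

Under the posterior, write $f=f_0+Zw_n/\|w_n\|_n$, with $Z$ standard normal and independent of $f_0$. Given $f_0$, the maximum $F^*$ is an increasing Lipschitz function of $Z$. Its slope is at least $\min_x\int w_n\,dP_x/\|w_n\|_n$. Conditioning reduces entropy, so

$$J_n\le\|w_n\|_n^2\Big/\Big(\min_x\int w_n\,dP_x\Big)^2 .$$

Now (C1) gives the upper bound.

The chain rule reads $\mathbb E_n\log J_{n+1}=\log J_n+2I_n$. Jensen's inequality and telescoping give the other two claims. ∎

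Let $d_n$ be the smallest number in $[0,1]$ for which

$$2\sigma^2I_n\ge(1-d_n)V_n,\qquad J_nV_n\ge1-d_n. \tag{D2}$$

It is a function of the first $n$ evaluations.

**Lemma D.2:** *If $0<\theta\le\frac12$ and $\mathbb P_n(F^*-F(\hat x_n)>\theta\sqrt{V_n})\le\theta^2$, then $d_n\le C(\theta\log n+\bar s_n^2+1/n)$.*

*Proof.* Put $Y=R_n(\hat x_n)/\sqrt{V_n}$ and $Y'=(F^*-M_n(\hat x_n))/\sqrt{V_n}$. Then $Y$ is standard normal, and $|Y'-Y|\le\theta$ outside an event $\mathcal B$ of probability at most $\theta^2$.

Clipping $Y'$ at $\pm\theta^{-1/2}$ gives a function of $F^*$ that predicts $Y$ with mean square error at most $C\theta$. Thus $\mathrm{Var}_n(\mathbb E_n[Y\mid F^*])\ge1-C\theta$, and (D1) gives the first inequality of (D2).

The entropy of $Y'$ is at most its cross-entropy against the mixture $(1-\theta)\mathcal N(0,1)+\theta\mathcal N(0,1/V_n)$. Use the first component off $\mathcal B$ and the second on $\mathcal B$. Since $V_nY'^2\le\|R_n\|_\infty^2$, the result is at most

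$$\tfrac12\log(2\pi e)+C\theta+C\theta^2\{\log(1/\theta)+|\log V_n|\}+\tfrac12\mathbb E_n[\|R_n\|_\infty^2;\mathcal B].$$

By (A2) and $c/n\le V_n\le C$, this is at most $\frac12\log(2\pi e)+C\theta\log n$. The second inequality of (D2) follows. ∎

**Lemma D.3:** *In the settings of Theorems 5.3 and 5.4, NES learns, and $\sum_{n<N}d_n=O_P(N^{1-\alpha'})$ for some $\alpha'>0$. In the uniform case one may take $\alpha'>1/(2r)$.*

*Proof.* Fix $\beta\in(0,1/5]$, and call step $n$ *regular* if $I_n\le n^{\beta-1}$. By Lemma D.1, the number of irregular steps before $N$ is $O_P(N^{1-\beta}\log N)$. By the same lemma and Fatou's lemma, there are almost surely infinitely many regular steps.

Consider a large regular $n$. Put $a=\hat x_n$ and $t=n^{-c_1}$, where $c_1\in(0,1/(5D))$ is fixed below. Inside $\mathbb P_n$, the data are fixed, and $F$ and $x^*$ refer to a posterior draw.

*Step 1: the maximum is unlikely to be much larger than predicted.* It is claimed that

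$$\varpi:=\mathbb P_n(F^*>M_n(a)+t)\le n^{-3/4}. \tag{D3}$$

Suppose not. Let $\Pi$ be the law of $x^*$ conditional on this event, with $\bar P$ and $V$ as in Appendix C. Put $Y=\int f\,d\bar P$ and $W=(F^*-M_n(a)-t)_+$.

The derivative of a unique maximum in a direction $b$ is $b(x^*)$. Gaussian integration by parts therefore gives

$$\mathrm{Cov}_n(Y,W)=\mathbb E_n\big[\mathrm{Cov}_n(Y,F(x))|_{x=x^*};\,W>0\big]=\varpi V .$$

By (A2), $\mathbb E_nW^2\le2\varpi\log^2n$. The Cauchy–Schwarz inequality and (D1) yield $\varpi V^2\le CI_n\log^2n$. Hence $V\le n^{-1/50}$.

Lemma C.1, with $\epsilon=1/100$, now gives

$$\int\mathrm{Var}_nF(x)\,\Pi(dx)\le\int s_n^2\,d\bar P\le n^{-4c_1}$$

for a sufficiently small constant $c_1$. This fixes $c_1$, independently of $\Pi$.

Thus $X'=\{x:\mathrm{Var}_nF(x)\le4t^4\}$ has $\Pi(X')\ge1/2$. On the event in (D3), $R_n(x^*)>t$. Hence

$$\varpi/2\le\mathbb P_n(\sup_{X'}R_n>t).$$

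Cover $X'$ by a net of mesh $t/(2\log n)$ and use (A2) for the Lipschitz constant. A union bound shows that the right-hand side is smaller than any power of $1/n$. This contradiction proves (D3).

*Step 2: learning.* Let $\bar\Phi$ be the standard normal tail function, and define $z_n$ by $\bar\Phi(z_n)=n^{-3/4}$. Since $F(x)\le F^*$, (D3) implies

$$\sqrt{\mathrm{Var}_nF(x)}\le(g_n(x)+t)/z_n\qquad(x\in X). \tag{D4}$$

As $g_n$ is bounded and variances decrease, NES learns. Also $V_n\le t^2$.

*Step 3: localization.* Cover $\{g_n\ge\sqrt t\}$ by a net of mesh $t/(2\log n)$, contained in that set. It has at most $n^{1/5}$ points.

Suppose that $x^*$ lies in this set, that $R_n(a)\ge-t$, and that $F$ is $2\log n$-Lipschitz. Then some net point $x$ satisfies

$$R_n(x)\ge g_n(x)-2t\ge(1-3\sqrt t)\,z_n\sqrt{\mathrm{Var}_nF(x)} .$$

For each net point this has probability $n^{-3/4+o(1)}$. Together with (A2) and (D4), this gives

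$$\mathbb P_n(g_n(x^*)\ge\sqrt t)\le n^{-1/2}.$$

*Step 4: the local loss.* On $\Omega$, the posterior mean satisfies (A3) for some number $\kappa>0$. By Step 3, with posterior probability at least $1-n^{-1/2}$, the maximizer lies within $Ct^{1/4}$ of $a$.

Since $V_n\le t^2$, Lemmas C.1, C.3 and C.4 give $v''\le Cn^{-c}$. By this and (A2), except with posterior probability $o(1/n)$, one has $\|\nabla^2R_n\|\le\kappa$ on that ball and $|\nabla R_n(a)|\le\sqrt{v_n}\log n$. When all these events hold,

$$F^*-F(a)\le\max_y\{\nabla R_n(a)\cdot y-\tfrac\kappa2|y|^2\}\le Cv_n\log^2n .$$

Lemma D.2 therefore applies with

$$\theta=2n^{-1/4}+Cv_n\log^2n/\sqrt{V_n}.$$

This tends to zero polynomially, by Lemmas C.3(a) and C.4(a). So does $\bar s_n$, by Lemma C.1. Thus $d_n\le Cn^{-c}$ at regular steps, with a deterministic exponent. This proves the first claim.

*Step 5: the exponent in the uniform case.* As $d_n\to0$ along regular steps, (D2) gives $V_n\le Cn^{\beta-1}$ there. Lemma C.4(a) then gives

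$$d_n\le C\log^3n\,\Big(n^{-1/4}+n^{-(1-\beta)(2r-3)/(4r+2)}+n^{-(1-\beta)\nu/(\nu+D)}\Big).$$

At $\beta=1/(2r)$, all three exponents exceed $1/(2r)$. Indeed $r\ge3$, so $(2r-1)(2r-3)>4r+2$, and also $(2r-1)\nu>\nu+D$. Choose $\beta$ slightly larger than $1/(2r)$, and bound $d_n$ by one at irregular steps. ∎

**Lemma D.4:** *There is $\alpha\in(0,1/(D+2)]$, equal to $1/(2r)$ in the uniform case, with the following property. For fixed $0<\lambda<\lambda'$, with probability tending to one on $\Omega$, the design is $\alpha$-efficient at $\hat x_n$ for some $n\in[\lambda N,\lambda'N]$.*

*Proof.* Decrease $\alpha'$ if necessary, so that $\alpha'\le2/(D+2)$. This is compatible with $\alpha'>1/(2r)$. Take $\alpha<\alpha'$ as stated.

Put $\varrho_n=(1-d_n)V_nJ_n$. By (D2) and Lemma D.1,

$$\varrho_n\ge1-2d_n,\qquad \sigma^2\mathbb E_nJ_{n+1}\ge\sigma^2J_n+\varrho_n .$$

Consequently

$$Y_n=(n+B_n-\sigma^2J_n)+\sum_{n_0\le m<n}(\varrho_m-1+2d_m)$$

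is a sum of non-negative terms, and

$$\mathbb E_nY_{n+1}\le Y_n+B_{n+1}-B_n+2d_n .$$

Stop the process just before these predictable increments total more than $LN^{1-\alpha'}$, and apply Markov's inequality (Lenglart 1977). By Lemma D.3, letting $L$ be large gives $\max_{n\le\lambda'N+1}Y_n=O_P(N^{1-\alpha'})$.

Hence $\sigma^2J_n\ge n-O_P(N^{1-\alpha'})$ throughout the window. Moreover, the $n$ in the window that minimizes $(\varrho_n-1+2d_n)+d_n$ has

$$d_n=O_P(N^{-\alpha'}),\qquad \varrho_n\le1+O_P(N^{-\alpha'}).$$

For this $n$, $nV_n\le\sigma^2(1+O_P(N^{-\alpha'}))$. ∎

**The limiting design.** Take an efficient $n\in[\lambda N,N]$. By (C3), the density of $\mathcal H$ in $C_0$ and $\hat x_n\to x^*$, the measure $\xi_n$ converges weakly to $P_{x^*}$. Also $\|\xi_N-\xi_n\|_{\mathrm{TV}}\le2(1-\lambda)$. Letting $\lambda\uparrow1$ proves $\xi_N\to P_{x^*}$ in probability, in both theorems.

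**Upper bounds.** By the Borel–Cantelli lemma, eventually $|Z_n|\le\log n$. So (A3) gives $|\hat x_n-x^*|\le C\sqrt{v_n}\log n$. At efficient times, $v_n$ and $v''$ are polynomially small, by Appendix C. Taylor expansion in posterior mean square gives, for unit $e$,

$$\big|(e^{\mathrm T}G_n(x^*)e)^{1/2}-(e^{\mathrm T}G_n(\hat x_n)e)^{1/2}\big|\le C|\hat x_n-x^*|\big(\sqrt{v''}+|\hat x_n-x^*|\big)=o(\sqrt{v_n}).$$

Moreover $G_N(x^*)\preceq G_n(x^*)$.

In the normal case, Lemma C.3(b) and $\lambda\uparrow1$ give $NG_N(x^*)\preceq\sigma^2\Theta^{-2}+o_P(1)$. Lemma A.2(a), with $\xi=P_{x^*}$ and $\psi(u)=\Theta^{-2}(u-x^*)$, gives the reverse inequality for every limit point. Lemma A.3 now proves Theorem 5.3.

In the uniform case, Lemma C.4(b) gives $\mathrm{tr}\,G_N(x^*)=O_P(a_N)$. Lemma A.3 proves Theorem 5.4(a).

**Proof of Theorem 5.4(b).** Put $h=N^{-1/(2r)}$, so that $a_N=1/(Nh)$. Let $m_N$ count the evaluations in the slab

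$$\{u\in S:|u_1-x_1^*-\Delta_1|\le2h\}.$$

Under all three methods, $m_N=O_P(Nh)$. For NES, apply Lemma C.4(b) at an efficient time in $[N,2N]$. For UA and DRA, each evaluation point has a bounded density given $f$, so Markov's inequality suffices.

Let $x_N$ be the recommendation, and suppose that $\mathrm{OC}_N\le\epsilon a_N$. For large $N$, non-degeneracy gives

$$|x_N-x^*|\le h,\qquad |\partial_1F(x_N)|^2\le C_f\epsilon a_N,$$

where $C_f$ is finite on $\Omega$. The first bound uses $a_N^{1/2}=h^{r-1/2}=o(h)$.

Take the slab function $w$ built from the cutoff $\chi_1$ and a bump supported within $h$ of $x_{N,1}+\Delta_1$, equal to one at its centre. Then $\int w\,d(\gamma_{x_N})_1=1/(2\Delta_1)$. If $m_N\le LNh$ with $L\ge1$, then (A1) and (C4) give

$$\mathrm{Var}_N\,\partial_1F(x_N)\ge ca_N/L .$$

This last event is determined by the data, including the locations actually evaluated. On it, the Gaussian variable $\partial_1F(x_N)$ has square at most $L\epsilon a_N$ with posterior probability at most $CL\sqrt\epsilon$. Therefore

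$$\limsup_N\mathbb P(\Omega,\mathrm{OC}_N\le\epsilon a_N)\le CL\sqrt\epsilon+\mathbb P(\Omega,C_f>L)+\limsup_N\mathbb P(\Omega,m_N>LNh).$$

Let $\epsilon\to0$ and then $L\to\infty$. ∎
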